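\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\title{\textbf{Virtual leaders for nonholonomic mobile robots: dictatorship, flatness and the limits of convex combination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} A robot with several leaders is often made to track their average, called the virtual leader. This paper studies when such an average can obey the leaders' own equations of motion. We begin with bracket generating driftless systems having fewer inputs than states. We consider memoryless rules that return the common configuration of coinciding leaders and turn smooth feasible motions into feasible motions of bounded speed. No continuity is assumed. No such rule is symmetric in the leaders. For systems with two inputs, such as unicycles, cars and trailers, every such rule copies one fixed leader, under a connectedness condition on its domain. More generally, the rules are classified when the nilpotent approximation has no abelian factor. Next, under the usual rank conditions, a control-affine system has a smooth symmetric rule on its states if and only if it is locally feedback linearizable. An analytic system with controllable linearization has, locally and at generic times, a convex combination using finitely many derivatives if and only if it is differentially flat, time-dependent flat outputs being allowed. Finally, for the unicycle, the critical H\"older exponent of symmetric fusion in the sub-Riemannian distance, uniformly in the leaders' speeds, is $2/3$, with or without memory and preview.

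\section{Introduction}

Averaging is the basic operation of cooperative control. In a linear network each agent steers towards a convex combination of its neighbours \cite{Moreau}, and a convex combination of trajectories is again a trajectory. For agents on manifolds and Lie groups, geometric means take its place \cite{Karcher,Sarlette}. For wheeled robots there is a further demand: an average that is to be tracked exactly must not slip sideways.

He and Geng \cite{HeGeng} study unicycles on a directed acyclic graph, where a follower may have several parents, with the aim of allowing arbitrary motions of the leader. Following \cite{Peng,Tayefi}, they merge two parents $g_1,g_2\in\mathrm{SE}(2)$ into the virtual leader
\begin{equation}\label{eq_geo}
g_c=g_1\exp\big(\lambda\log(g_1^{-1}g_2)\big),\qquad 0\le\lambda\le1 .
\end{equation}
Their reduction of the network problem to single leader tracking uses the statement that $g_c$ satisfies the nonholonomic constraint. Example \ref{ex_slip} below shows that in general it does not. The real question is whether \emph{any} formula does, for this robot or for any other. This question concerns the existence of the reference motion, and so it comes before the known difficulties of tracking an arbitrary reference \cite{Lizarraga,MorinSamson}.

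Means have also been studied outside control. Topological obstructions were found in \cite{Eckmann}, and they reappear in social choice theory \cite{Chichilnisky}, from which we borrow the word dictatorship. Lipschitz means on metric spaces are studied in \cite{Kovalev}. The closest rigidity theorem is that of Kleiner, M\"uller and Xie \cite{KMX}: a sufficiently integrable Sobolev map between products of irreducible non-abelian Carnot groups splits if its differential is invertible almost everywhere. For H\"older discs in the Heisenberg group, Z\"ust \cite{Zust} proved rigidity above the exponent $2/3$, and Wenger and Young \cite{WY} proved flexibility below it.

These works leave three issues open. Firstly, topology says nothing about leaders that are close together, and \cite{KMX} does not apply to a rule for merging leaders, which lowers the dimension and is prescribed only on a null set. Secondly, robots at the force level have drift, and a designer may use velocities and accelerations. Flat systems \cite{FLMR} can clearly be averaged through their flat outputs, but we know of no converse. Thirdly, one would like to know how much can be gained from memory, or from a weaker notion of feasibility. We obtain the following answers.

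\begin{itemize}
\item For bracket generating driftless systems with fewer inputs than states, no memoryless rule that preserves feasibility is symmetric. If the nilpotent approximation is irreducible, as it is for two inputs, every such rule on a domain with connected slices is a dictatorship. If the approximation has no abelian factor, every such rule is locally a product of dictatorships (Theorem \ref{th_dict}). The same holds for the rest states of smooth filters with nondegenerate equilibria (Corollary \ref{co_filter}).

\item For control-affine systems satisfying the usual rank conditions, smooth symmetric averaging of states is equivalent to static feedback linearizability (Theorem \ref{th_static}). For analytic systems with flat linearization, a convex combination of finite order obeying the same identities as (\ref{eq_geo}) exists exactly when the system is flat, with possibly time-dependent flat outputs (Theorem \ref{th_flat}). Both results are local.

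\item For the unicycle, a fusion operator that is H\"older continuous in the sub-Riemannian distance with exponent above $2/3$, uniformly in the speeds, is a dictatorship, even if it knows the whole past and future. Every exponent below $2/3$ is reached by a symmetric memoryless rule, whose output may have unbounded speed (Theorem \ref{th_holder}).
\end{itemize}

Theorem \ref{th_dict} needs no regularity of the rule, no group structure and no bound on the degree of nonholonomy. For a network of unicycles it says that memoryless feasible virtual leaders use only a spanning tree of the graph, however they are designed. Theorem \ref{th_flat} characterizes flatness for any numbers of states and inputs, by a property of a different kind from the differential-form conditions of \cite{Levine}.

Section 2 collects the tools and states the problem. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

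\section{Preliminaries and Problem Formulation}

The main notations are listed in Table \ref{tab_not}. The letter $C$ without a subscript denotes a constant that may change from line to line.

\begin{table}[h]\small
\caption{Main notations}\label{tab_not}
\centering
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$M$, $D$, $d$ & Configuration space, constraint distribution, sub-Riemannian distance\\
$\g_x$, $G_x$, $\delta_\varepsilon$ & Symbol at $x$, its Carnot group, and the dilations\\
$X=(x_1,\dots,x_k)$ & Configurations of $k\ge2$ leaders\\
$\Phi$, $\U$ & A rule and its domain\\
$j^rw$ & The jet $(x,u,\dot u,\dots,u^{(r)})$ of a trajectory $w=(x,u)$\\
$\Hb$ & The unicycle in chained coordinates (Heisenberg group)\\
\hline
\end{tabular}
\end{table}

\subsection{Nonholonomic systems}

On a connected smooth manifold $M$ of dimension $n$, consider
\begin{equation}\label{eq_sys}
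\dot x=\sum_{a=1}^m u_af_a(x),\qquad m<n .
\end{equation}
The fields $f_a$ are smooth, pointwise independent and bracket generating, and $D$ is their span. A motion on a compact time interval is \emph{feasible} if it solves (\ref{eq_sys}) with a bounded measurable input. The distance $d(x,y)$ is the infimum of $\int|u|\,dt$ over feasible motions from $x$ to $y$. A motion is feasible if and only if it is Lipschitz for $d$. The product $M^k$, with $km$ inputs, is a system of the same kind. By Chow's theorem, any two points of a connected open set are joined by a feasible motion inside that set.

Let $D^j$ be spanned by the brackets of length at most $j$, with $D^0=0$. A point is \emph{regular} if all $\dim D^j$ are constant near it. Regular points form a dense open set. At such a point the \emph{symbol} $\g_x=\bigoplus_jD^j_x/D^{j-1}_x$ is a graded Lie algebra generated by its first layer. It is non-abelian because $m<n$. Its simply connected group $G_x$, with identity $e$, is a Carnot group, called the nilpotent approximation at $x$. The dilation $\delta_\varepsilon$ multiplies the $j$th layer by $\varepsilon^j$, and $\nu=\sum_jj\dim(D^j_x/D^{j-1}_x)$ is the homogeneous dimension.

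\begin{definition}
A symbol is \emph{irreducible} if it is not the direct sum of two nonzero graded ideals. It is \emph{nondegenerate} if its first layer contains no nonzero central element.
\end{definition}

A central element of the first layer splits off as a factor $\R$. Hence every symbol is a sum of copies of $\R$ and of irreducible nondegenerate factors, and it is nondegenerate exactly when there is no copy of $\R$. If $m=2$ the symbol is irreducible, since two factors would each have one generator and their sum would be abelian.

\subsection{Tools from sub-Riemannian geometry}

\begin{lemma}[Known results]\label{le_known}
\
\begin{enumerate}
\item[(i)] \emph{(\cite{NSW,Morbidelli})} Every point has a neighbourhood in which any two points $x,y$ are joined by a bounded number of arcs of integral curves of the $\pm f_a$, of total duration at most $Cd(x,y)$.
\item[(ii)] \emph{(\cite{NSW,Bellaiche})} At a regular point $o$, adapted exponential coordinates identify a neighbourhood of $o$ with one of $e\in G_o$. In them $d(o,y)$ is comparable with $d_{G_o}(e,y)$, and $\varepsilon^{-1}d(\delta_\varepsilon y,\delta_\varepsilon y')\to d_{G_o}(y,y')$ locally uniformly as $\varepsilon\to0$. Small balls of radius $r$ near $o$ have Lebesgue measure comparable with $r^\nu$.
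\item[(iii)] \emph{(\cite{Pansu,Vodopyanov})} Let $F$ be a locally Lipschitz map between sub-Riemannian manifolds all of whose points are regular. For almost every $x$, the rescalings $\delta_\varepsilon^{-1}F\delta_\varepsilon$, taken in the coordinates at $x$ and $F(x)$, converge locally uniformly to a graded homomorphism $G_x\to G_{F(x)}$, called the differential.
\end{enumerate}
\end{lemma}

We also need the following standard consequence.

\begin{lemma}\label{le_sard}
In Lemma \ref{le_known}(iii), suppose that both manifolds have homogeneous dimension $\nu$ and that the differential fails to be onto almost everywhere. Then the image of $F$ has measure zero.
\end{lemma}

\begin{proof}
By the estimate on the measure of balls, $F$ maps null sets to null sets. Where the differential is not onto, the rescaled image of $B(x,r)$ lies in a shrinking neighbourhood of a compact part of a proper subgroup. Hence $F(B(x,r))$ has measure $o(r^\nu)$. Given $\epsilon>0$, Vitali's lemma covers the points of this kind in a compact set by balls $B(x_l,5r_l)$ whose images have measure at most $\epsilon r_l^\nu$, with the $B(x_l,r_l)$ small and disjoint. Since $\sum r_l^\nu\le C$ and $\epsilon$ is arbitrary, the claim follows.
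\end{proof}

\subsection{Problem Formulation}

Let $\U\subset M^k$ be an open set containing the diagonal. We assume throughout that its \emph{slices} $\{X\in\U:x_i=x\}$ are connected. This holds for $\U=M^k$. Every neighbourhood of the diagonal contains such a set, namely a union of sets $O^k$ with $O$ open and connected.

\begin{definition}
A \emph{rule} is a map $\Phi:\U\to M$ with $\Phi(x,\dots,x)=x$. It is \emph{admissible} if $\Phi(X(t))$ is feasible whenever $X(t)$ is a $C^\infty$ feasible motion in $\U$.
\end{definition}

Only $C^\infty$ motions of the leaders are tested, so the definition also covers leaders driven by forces and torques.

\begin{definition}
A rule is \emph{symmetric} if it is invariant under permutations of the leaders. For $k\ge3$, it is a \emph{majority rule} if it returns $x$ whenever all leaders but one are at $x$. It is a \emph{dictatorship} if $\Phi(X)=x_i$ for one fixed $i$. It is a \emph{product of dictatorships} on an open set $O$ if $\Phi(O^k)\subset O$ and there is a locally bi-Lipschitz homeomorphism $(\pi_1,\dots,\pi_k)$ from $O$ onto a product of $k$ metric spaces such that
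\begin{equation}\label{eq_prod}
\pi_i(\Phi(X))=\pi_i(x_i),\qquad i=1,\dots,k .
\end{equation}
\end{definition}

In the last case the robot splits into independent parts, some possibly trivial, and each part copies one leader. Such a rule is locally Lipschitz on $O^k$, hence admissible there. The problem is to find all admissible rules, and then to see what changes when drift, derivatives or memory are allowed.

\section{Existence of Virtual Leaders}

We treat memoryless rules for (\ref{eq_sys}) first, then general control systems, and lastly the quantitative problem for the unicycle.

\subsection{Memoryless Rules}

Admissibility already forces some regularity. The proof adapts the general curve lemma of \cite[Section 12]{KM}.

\begin{lemma}\label{le_lip}
A rule is admissible if and only if it is locally Lipschitz for the sub-Riemannian distances.
\end{lemma}

\begin{proof}
A locally Lipschitz map preserves Lipschitz curves. Conversely, suppose that $\Phi$ is not Lipschitz on any neighbourhood of $p\in\U$, and put $\sigma_j=2^{-j^2}$. For each large $j$ there are a point $a_j$ with $d(a_j,p)\le\sigma_j$, an input field $Y_j$ of $M^k$ (up to sign) and $0<s_j\le\sigma_j^2$ such that
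\begin{equation}\label{eq_bad}
d\big(\Phi(e^{s_jY_j}a_j),\Phi(a_j)\big)>js_j/\sigma_j .
\end{equation}
Otherwise Lemma \ref{le_known}(i) would make $\Phi$ Lipschitz near $p$.

We build a motion on consecutive time intervals of length $2^{-j}$. Let $\chi$ be smooth, supported in $(-\frac14,\frac14)$ and equal to $1$ near $0$. On the first half of the $j$th interval, with midpoint $t_j$, set
\[
X(t)=e^{b(t)Y_j}a_j,\qquad b(t)=\sigma_j(t-t_j)\chi(2^j(t-t_j)).
\]
On the second half, go from $a_j$ to $a_{j+1}$ along the arcs of Lemma \ref{le_known}(i), using equal times and a rescaled fixed bump function as the input on each arc. The $r$th derivative of the input is $O(\sigma_j2^{j(r+1)})$, which tends to $0$ for every $r$. So $X$ extends to a $C^\infty$ feasible motion ending at $p$, and it stays in $\U$ if we start with $j$ large. By (\ref{eq_bad}), the difference quotient of $\Phi\circ X$ between $t_j$ and $t_j+s_j/\sigma_j$ exceeds $j$. Thus $\Phi\circ X$ is not feasible.
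\end{proof}

A Lipschitz rule need not be differentiable at any point of the diagonal, which is the only place where we know its values. We therefore work with the Brouwer degree. Degree theory is combined with Pansu's theorem, for a different purpose, in \cite{BLP}.

Call a continuous map $F$ between $n$-manifolds \emph{essential at $x$} if $x$ has arbitrarily small open neighbourhoods $V$ with $F(x)\notin F(\partial V)$ and $\deg(F,V,F(x))\ne0$ in charts. This holds if some sequence of rescalings of $F$ at $x$ converges locally uniformly to an isomorphism.

\begin{lemma}[Rigidity Lemma]\label{le_rigid}
Let $W\subset M$ be a connected open set of regular points with nondegenerate symbols. Let $O\subset W$ be open and let $F:O\times[0,1]\to M$ be locally Lipschitz. If $F_0=F(\cdot,0)$ is essential at $x$ and $F_0(x)\in W$, then $F_t(x)=F_0(x)$ for all $t$.
\end{lemma}

\begin{proof}
Suppose not. Take a coordinate ball $B\subset W$ around $p_0=F_0(x)$, and $t_1$ such that $F_t(x)\in B$ for $t\le t_1$ and $F_{t_1}(x)\neq p_0$. Choose $V$ as in the definition of essential, so small that $F(\bar V\times[0,t_1])\subset B$ and $p_0\notin F_{t_1}(\bar V)$. Let $\rho$ be the Euclidean distance to the complement of $V$ in a chart, and let $V_r=\{\rho>r\}$. Consider
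\[
\Psi:V\times[0,t_1]\to B\times\R,\qquad \Psi(y,t)=(F_t(y),\rho(y)).
\]
It is locally Lipschitz when both sides carry the distribution $D\oplus\R$.

No differential of $\Psi$ is onto. Indeed, it would be an isomorphism $\g_y\oplus\R\to\g_{F_t(y)}\oplus\R$. The central element $\partial_t$ of the first layer would go to a nonzero central element of the first layer. This element has the form $(b,0)$, since $\rho$ does not depend on $t$, and this contradicts nondegeneracy.

By Lemma \ref{le_sard} the image of $\Psi$ is null. By Fubini's theorem, $F(\partial V_r\times[0,t_1])$ is null for almost every $r>0$. Fix such an $r$, so small that $p_0\notin F_0(\bar V\setminus V_r)$. Take $p$ close to $p_0$ and outside this null set. Excision and homotopy invariance give
\[
0\ne\deg(F_0,V,p_0)=\deg(F_0,V_r,p)=\deg(F_{t_1},V_r,p)=0,
\]
which is a contradiction.
\end{proof}

For a locally Lipschitz rule, define the set where leader $i$ dictates:
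\[
E_i=\{x\in M:\ \Phi(X)=x\text{ for all }X\in\U\text{ with }x_i=x\}.
\]

\begin{lemma}\label{le_E}
Let $\Phi$ be a locally Lipschitz rule.
\begin{enumerate}
\item[(i)] Let $X\in\U$, with $x_i$ and $\Phi(X)$ in a set $W$ as in Lemma \ref{le_rigid}. If $\Phi$, as a function of its $i$th argument with the others fixed at $X$, is essential at $x_i$, then $x_i\in E_i$.
\item[(ii)] Each $E_i$ is closed. If $\bigcup_iE_i$ is dense, then $\Phi$ is a dictatorship.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Move the other leaders along any feasible path in the slice through $X$. By Lemma \ref{le_rigid} the value of $\Phi$ does not change. So $\Phi$ is constant on the slice, which contains $(x_i,\dots,x_i)$.

(ii) The sets are closed because $\U$ is open and $\Phi$ is continuous. If their union is dense, they cover $M$. Let $O$ be open and nonempty with $O^k\subset\U$. If $x\in E_i\cap O$ and $y\in E_j\cap O$ with $i\ne j$, then placing leader $i$ at $x$ and leader $j$ at $y$ gives $x=y$. Some $E_i$ contains two points of $O$, so the other sets miss $O$. Thus the $E_i$ are disjoint, and by connectedness one of them is $M$.
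\end{proof}

Now we can solve the problem on Carnot groups.

\begin{lemma}\label{le_group}
Let $G\times G'$ be a product of Carnot groups, where $G$ is irreducible and non-abelian and $G'$ may be trivial. For every Lipschitz rule $\Phi$ on $(G\times G')^k$ there is an $i$ such that the $G$-component of $\Phi(X)$ always equals that of $x_i$.
\end{lemma}

\begin{proof}
Assume first that $G'$ is trivial. For $h\in G^k$ put $\Phi_h(x)=\Phi(h_1x,\dots,h_kx)$. This map is Lipschitz, since left translations are isometries. By Lemma \ref{le_known}(iii) and Fubini's theorem, almost every $h$ has the property that $\Phi$ is differentiable at $(h_1x,\dots,h_kx)$ for almost every $x$.

Fix a ball $B\subset G$ and take such an $h$ close to the identity. Then $\Phi_h$ is uniformly close to the identity map on $\bar B$, so $\Phi_h(B)$ has interior points by degree theory. By Lemma \ref{le_sard}, there is $x\in B$ such that $\Phi$ is differentiable at $(h_1x,\dots,h_kx)$ and the differential $A$ of $\Phi_h$ at $x$ is invertible. On the Lie algebra $\g$ we have $A=\sum_iA_i$, where the partial differentials $A_i$ are graded homomorphisms with mutually commuting images.

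The homomorphisms $P_i=A_iA^{-1}$ also have commuting images, and $\sum_iP_i=I$. Hence $[P_j\xi,\eta]=[P_j\xi,P_j\eta]=[\xi,P_j\eta]$. For $i\ne j$ it follows that
\[
[P_jP_i\xi,\eta]=[P_i\xi,P_j\eta]=0 .
\]
By nondegeneracy $P_jP_i$ vanishes on the first layer, and so on $\g$. The $P_i$ are thus the projections of a decomposition of $\g$ into graded ideals. By irreducibility one of them is $I$, so one $A_i$ is an isomorphism. Lemma \ref{le_E}(i) gives $h_ix\in E_i$. Since $B$ is arbitrary and $h$ is as close to the identity as we wish, $\bigcup_iE_i$ is dense. By Lemma \ref{le_E}(ii), $\Phi$ is a dictatorship.

In general, let $\varphi$ be the $G$-component of $\Phi$. Its restriction to $(G\times\{e\})^k$ is a rule on $G$, with some dictator $i$. Regard $\varphi$ as a function of the $G$-component of $x_i$, with all other components as parameters. When the parameters equal $e$, this function is the identity. Moving them along feasible paths and applying Lemma \ref{le_rigid}, we see that it is always the identity.
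\end{proof}

\begin{theorem}[Dictatorship]\label{th_dict}
Let $\Phi$ be an admissible rule for system (\ref{eq_sys}), on a domain $\U$ with connected slices.
\begin{enumerate}
\item[(a)] $\Phi$ is neither symmetric nor a majority rule.
\item[(b)] If the symbol is irreducible at every regular point, in particular if $m=2$, then $\Phi$ is a dictatorship.
\item[(c)] If the symbol is nondegenerate at every regular point, then every point of $M$ has a neighbourhood $O$ on which $\Phi$ is a product of dictatorships. If $\U=M^k$, one can take $O=M$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{le_lip}, $\Phi$ is locally Lipschitz. Let $o$ be regular. By Lemma \ref{le_known}(ii) and the Arzel\`a--Ascoli argument, a sequence of rescalings of $\Phi$ at $(o,\dots,o)$ converges locally uniformly to a Lipschitz rule $\Phi_o$ on $G_o^k$.

(a) Either property would pass to $\Phi_o$. But $G_o$ has an irreducible non-abelian factor, and this factor has a dictator by Lemma \ref{le_group}.

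(b) By Lemma \ref{le_group}, $\Phi_o(X)=x_i$ for some $i$. So $x\mapsto\Phi(o,\dots,x,\dots,o)$, with $x$ in place $i$, is essential at $o$. By Lemma \ref{le_E}(i) every regular point lies in $\bigcup_iE_i$, and Lemma \ref{le_E}(ii) applies.

(c) Group the irreducible factors of $G_o$ according to their dictators. Then
\begin{equation}\label{eq_model}
G_o=G^{(1)}\times\dots\times G^{(k)},\qquad \Phi_o(X)=\big(x_1^{(1)},\dots,x_k^{(k)}\big).
\end{equation}
This gives a transfer principle. \emph{Let $\tau(y_1,\dots,y_K)$ be an expression built by composing $\Phi$ with itself. If it reduces to $y_1$ for every rule of the form (\ref{eq_model}), then $\tau=y_1$ on $O^K$, for every connected open $O$ such that $\tau$ is defined on $O^K$.} Indeed, $\tau$ is a locally Lipschitz rule, and at each regular point a sequence of its rescalings converges to $y_1$. As in (b), its closed set $E_1$ contains all regular points of $O$.

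Read indices modulo $k$. Given a $k\times k$ array $Z=(z_{il})$ of points, let $\psi_i(x)$ be the value of $\Phi$ on the $i$th row $Z_i$ with $z_{ii}$ replaced by $x$. Define three $k$-tuples by
\begin{gather*}
S(X)_j=\Phi(x_{j+1},\dots,x_{j+k}),\qquad S'(X)_j=\Phi(x_{j-1},\dots,x_{j-k}),\\
R(X,Z)_j=\Phi\big(\psi_1(x_{j+1}),\dots,\psi_k(x_{j+k})\big).
\end{gather*}
For (\ref{eq_model}), the $i$th components of these points are $x^{(i)}_{j+i}$, $x^{(i)}_{j-i}$ and $x^{(i)}_{j+i}$. Hence $S(S'(X))=X$ and $S'(R(X,Z))=X$ for (\ref{eq_model}). By the transfer principle both identities hold for $\Phi$ when all arguments are near any given point of $M$, and everywhere if $\U=M^k$. Therefore $R=S(S'(R))=S(X)$. The entry $j=k$, with $x_i=z_{ii}$, reads
\begin{equation}\label{eq_diag}
\Phi\big(\Phi(Z_1),\dots,\Phi(Z_k)\big)=\Phi(z_{11},\dots,z_{kk}).
\end{equation}

This is the identity of a diagonal algebra, and we finish as in \cite{Plonka}. Fix any $o\in M$ and put $\pi_i(x)=\Phi(o,\dots,x,\dots,o)$, with $x$ in place $i$. Let (\ref{eq_diag}) hold for entries in an open neighbourhood $O_1$ of $o$. For $X\in O_1^k$ it gives both (\ref{eq_prod}) and $\Phi(\pi_1x_1,\dots,\pi_kx_k)=\Phi(X)$. Choose an open neighbourhood $O_2$ of $o$ with $\Phi(O_2^k)\subset O_1$, and let
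\[
O=\{x\in O_1:\ \pi_i(x)\in O_2\text{ for all }i\}.
\]
The two identities show that $\Phi(O^k)\subset O$, and that $(\pi_1,\dots,\pi_k)$ maps $O$ bijectively onto $\prod_i\pi_i(O)$ with inverse $\Phi$. Both maps are locally Lipschitz. If $\U=M^k$, take $O_1=O_2=M$.
\end{proof}

It is natural to try to escape the theorem by filtering. Let $U=(u,\dot u,\dots,u^{(r)})$ collect the inputs of all leaders and their derivatives, and consider
\begin{equation}\label{eq_filter}
\dot\eta=a(\eta,X,U),\qquad x_c=c(\eta,X,U),
\end{equation}
where $a$ and $c$ are smooth and the finite-dimensional state $\eta$ may be absent.

\begin{corollary}\label{co_filter}
Suppose that for parked leaders $X\in\U$ the filter has an equilibrium $\eta^*(X)$, smooth in $X$, at which $\partial a/\partial\eta$ is invertible. Suppose that $x_c$ is feasible for all smooth feasible motions of the leaders and all initial $\eta$, as long as $(\eta,U)$ is near $(\eta^*(X),0)$. If the rest output $\Phi(X)=c(\eta^*(X),X,0)$ is a rule, then it is admissible, and Theorem \ref{th_dict} applies to it.
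\end{corollary}

\begin{proof}
Write the leaders' equations as $\dot X=f(X)u$, and let $\vartheta$ be a one-form annihilating $D$. For constant inputs, feasibility means $\vartheta(c_\eta a+c_Xfu)=0$. Differentiate at $\eta=\eta^*(X)$, $u=0$, where the vector in parentheses vanishes. The derivative in $\eta$ gives $\vartheta c_\eta a_\eta=0$, so $\vartheta c_\eta=0$. The derivative in $u$ then gives $\vartheta c_Xf=0$. Hence $\vartheta\,d\Phi\,f=\vartheta(c_\eta\,d\eta^*+c_X)f=0$.
\end{proof}

The invertibility condition holds whenever the equilibrium is exponentially stable.

\subsection{Systems with Drift}

In this subsection we identify the systems that \emph{can} be averaged. Consider first a smooth system
\begin{equation}\label{eq_drift}
\dot x=f_0(x)+\sum_{a=1}^mu_af_a(x),
\end{equation}
with $f_1,\dots,f_m$ independent. Put $\Delta_0=\mathrm{span}\{f_1,\dots,f_m\}$ and $\Delta_{j+1}=\Delta_j+[f_0,\Delta_j]$. Suppose that near a point $p$ all $\Delta_j$ have constant rank and $\Delta_{n-1}=TM$. By \cite{JR}, the system is then equivalent near $p$ to a controllable linear one, through a change of coordinates and a static feedback, if and only if every $\Delta_j$ is involutive.

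\begin{theorem}[Averaging of States]\label{th_static}
Under these rank conditions, the following are equivalent for each $k\ge2$.
\begin{enumerate}
\item[(i)] System (\ref{eq_drift}) is static feedback linearizable near $p$.
\item[(ii)] Some smooth symmetric rule near $(p,\dots,p)$ maps $k$-tuples of trajectories to trajectories.
\item[(iii)] Some smooth rule near $(p,\dots,p)$ maps $k$-tuples of trajectories to trajectories and has two invertible partial differentials at that point.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, the arithmetic mean in linearizing coordinates gives (ii). A symmetric rule has all partial differentials equal to $I/k$ on the diagonal, so (ii) implies (iii).

Assume (iii), with invertible partial differentials $A_1$ and $A_2$. If vector fields $Y,Z$ on $M^k$ satisfy $d\Phi\,Y=\sum a_l\,Y_l\circ\Phi$ and $d\Phi\,Z=\sum b_q\,Z_q\circ\Phi$, then
\begin{equation}\label{eq_br}
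d\Phi\,[Y,Z]=\sum a_lb_q\,[Y_l,Z_q]\circ\Phi+\sum(Yb_q)\,Z_q\circ\Phi-\sum(Za_l)\,Y_l\circ\Phi .
\end{equation}
Let $\bar f=(f_0,\dots,f_0)$. Since trajectories are preserved, $d\Phi$ maps $\Delta_0$ on each factor into $\Delta_0$, and $d\Phi\,\bar f=f_0\circ\Phi+\sum_av_a\,f_a\circ\Phi$ with smooth $v_a$.

Suppose that $d\Phi$ maps $\Delta_j$ on each factor into $\Delta_j$. Let $\Omega:\Delta_j\times\Delta_j\to TM/\Delta_j$ be the tensor induced by the bracket. Fields on different factors commute, so (\ref{eq_br}) gives $\Omega(A_1\xi,A_2\eta)=0$ for $\xi,\eta\in\Delta_j$ at diagonal points near $p$. There $A_1$ and $A_2$ map $\Delta_j$ onto itself. Hence $\Omega=0$, and $\Delta_j$ is involutive near $p$.

Now apply (\ref{eq_br}) with $Y=\bar f$ and $Z$ a section of $\Delta_j$ on one factor. The coefficient of $f_0$ is constant and $[f_a,\Delta_j]\subset\Delta_j$ for $a\ge1$. So $d\Phi$ maps $\Delta_{j+1}$ on each factor into $\Delta_{j+1}$, on a smaller neighbourhood. By induction all $\Delta_j$ are involutive, which is (i).
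\end{proof}

Next we allow derivatives. Let $\dot x=f(x,u)$, with $x\in\R^n$ and $u\in\R^m$, be any analytic system. Write $w=(x,u)$, and fix an analytic trajectory $w^*$ and a time $t_0$. The jet $j^rw(t)$ of a trajectory can take arbitrary values. An \emph{operator} is a map $w\mapsto E(t,j^rw(t))$ with $E$ analytic near $(t_0,j^rw^*(t_0))$. Identities between operators are understood as identities between germs on a jet space of sufficiently high order.

Two systems are \emph{equivalent} along given trajectories if mutually inverse operators exchange their trajectories, including the given ones. A system is \emph{flat} along $w^*$ at $t_0$ if it is equivalent to $m$ unconstrained functions of time. This is the notion of \cite{FLMR}, with explicit time dependence allowed.

\begin{definition}
A \emph{convex combination} is a family $C_\lambda(w,\tilde w)$ that maps pairs of trajectories to trajectories and is given, for some $r$, by an analytic function of $(\lambda,t,j^rw,j^r\tilde w)$ near $[0,1]\times\{(t_0,j^rw^*(t_0),j^rw^*(t_0))\}$, such that for $\lambda,\mu\in[0,1]$
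\begin{equation}\label{eq_ax}
\begin{aligned}
&C_\lambda(w,w)=w, &&C_\lambda(w,\tilde w)=C_{1-\lambda}(\tilde w,w),\\
&C_0(w,\tilde w)=w, &&C_\lambda(w,C_\mu(w,\tilde w))=C_{\lambda\mu}(w,\tilde w).
\end{aligned}
\end{equation}
\end{definition}

Formula (\ref{eq_geo}) satisfies all four identities. What it lacks is the preservation of trajectories. In the proof below, the idea of differentiating a multiplicative action at $\lambda=0$ comes from the finite-dimensional theory of \cite{GR}. The additional point is that the inverse map involves only finitely many derivatives.

\begin{theorem}[Convex Combination and Flatness]\label{th_flat}
An analytic system has a convex combination along $w^*$ at $t_0$ if and only if it is equivalent there to its linearization along $w^*$. In particular, if the linearization is flat at $t_0$, then the system has a convex combination if and only if it is flat along $w^*$ at $t_0$.
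\end{theorem}

\begin{proof}
Let $L$ be an equivalence onto a linear system or onto unconstrained functions, with inverse $E$. Then $E((1-\lambda)Lw+\lambda L\tilde w)$ is a convex combination. It remains to construct an equivalence with the linearization from a given $C_\lambda$.

Subtracting $w^*$, we may assume $w^*=0$, with $f$ now depending on $t$. Put
\[
h_\lambda w=C_\lambda(0,w)=H(\lambda,t,j^rw).
\]
By (\ref{eq_ax}), $h_0=0$, $h_1=\mathrm{id}$, $h_\lambda0=0$ and $h_\lambda h_\mu=h_{\lambda\mu}$.

\emph{1) The forward operator.} Let $B_\lambda$ be the linear part of $h_\lambda$ at $w=0$. The two partial derivatives of $C_{1/2}$ at $(0,0)$ are equal and add up to the identity, so $B_{1/2}=\frac12I$. By the chain rule $B_\lambda=\lambda I$ for $\lambda=2^{-j}$. By analyticity this holds for all $\lambda$. Expand
\[
H(\lambda,t,z)=\sum_{j\ge1}\lambda^jc_j(t,z),\qquad Lw=c_1(t,j^rw).
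\]
Differentiating the system equation for $h_\lambda w$ at $\lambda=0$ shows that $Lw$ is a trajectory of the linearization. Moreover $Lw-w$ is of second order in the jet of $w$, and so are its time derivatives, because $f(t,0,0)=0$. Consequently, for every $N$ and every $t$ near $t_0$,
\begin{equation}\label{eq_sub}
j^{N+r}w\mapsto j^N(Lw)\quad\text{is a submersion at }0 .
\end{equation}

\emph{2) The inverse operator.} Comparing powers of $\lambda$ in $h_\lambda h_\mu=h_{\lambda\mu}$ gives
\begin{equation}\label{eq_hom}
c_j(t,j^r(h_\mu w))=\mu^jc_j(t,j^rw),\quad\text{where}\quad j^r(h_\mu w)=\mu\,j^r(Lw)+O(\mu^2).
\end{equation}
Fix $t$. Suppose that the lowest nonzero homogeneous part $P$ of $c_j(t,\cdot)$ has degree less than $j$. Then (\ref{eq_hom}) gives $P(j^r(Lw))=0$ for all $w$, contrary to (\ref{eq_sub}). So the coefficient of $\mu^j$ in (\ref{eq_hom}) gives
\[
c_j(t,j^rw)=P_j(t,j^r(Lw)),
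\]
where $P_j(t,\cdot)$ is the homogeneous part of $c_j(t,\cdot)$ of degree $j$.

The function $H$ is holomorphic and bounded on a complex polydisc of some radius $\rho$ about $(0,t_0,0)$. Cauchy's estimates yield $|P_j(t,z)|\le C(|z|/\rho^2)^j$. Thus $E=\sum_jP_j$ is analytic near $(t_0,0)$, and for small $\lambda$
\[
H(\lambda,t,j^rw)=E(t,\lambda\,j^r(Lw)).
\]
When $j^{2r}w$ is small, both sides are analytic in $\lambda$ near $[0,1]$. So they agree at $\lambda=1$, that is, $E(Lw)=w$.

\emph{3) Equivalence.} Let $\ell$ be a trajectory of the linearization. The statements that $E\ell$ solves the system and that $L(E\ell)=\ell$ are identities in a finite jet of $\ell$. They hold when $\ell=Lw$, and by (\ref{eq_sub}) such jets fill a neighbourhood of $0$. Hence they hold identically.
\end{proof}

\begin{remark}
A controllable linear system with analytic coefficients is flat at all times outside a discrete set, since its module over the differential operators with meromorphic coefficients is free \cite{Fliess,FLMR}. So the extra hypothesis in Theorem \ref{th_flat} holds at generic times along every trajectory with controllable linearization. The theorem does not bound the order $r$, and it is not an algorithm for testing flatness.
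\end{remark}

\subsection{Memory, Preview and the Critical Exponent}

We return to the unicycle, with position $(p_x,p_y)$ and unwrapped heading $\theta\in\R$. In the coordinates
\[
z_1=\theta,\qquad z_2=p_x\cos\theta+p_y\sin\theta,\qquad z_3=p_x\sin\theta-p_y\cos\theta,
\]
the constraint is $dz_3=z_2\,dz_1$. It is left invariant on the group $\Hb=\R^3$ with
\[
a\cdot z=(a_1+z_1,\ a_2+z_2,\ a_3+z_3+a_2z_1),\qquad\delta_\varepsilon z=(\varepsilon z_1,\varepsilon z_2,\varepsilon^2z_3).
\]
We use the left invariant distance $d$ with inputs $(\dot z_1,\dot z_2)$. On compact sets it is comparable with the original one.

Let $\mathcal C$ be the space of continuous curves $[0,T]\to\Hb$, with the uniform distance $d_\infty$. A \emph{fusion operator} is a map $\mathcal F$ from $k$-tuples of feasible motions on $[0,T]$ to $\mathcal C$, with $\mathcal F(\gamma,\dots,\gamma)=\gamma$. It need not be causal, and its output need not be feasible. It has \emph{exponent} $\alpha\in(0,1]$ if for each compact $K\subset\Hb$ there is a constant $L_K$ with
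\[
d_\infty(\mathcal FX,\mathcal FX')\le L_K\max_id_\infty(x_i,x_i')^\alpha
\]
for all feasible motions in $K$, whatever their speed. Every smooth rule on $\Hb^k$ has exponent $1/2$, because $|z-z'|\le Cd(z,z')\le C|z-z'|^{1/2}$ on compact sets. Admissible rules have exponent $1$.

The next lemma is a form of Z\"ust's rigidity \cite{Zust}. We include a direct proof.

\begin{lemma}\label{le_int}
Let $\alpha>2/3$. To every $\alpha$-H\"older path $\sigma:[0,1]\to\Hb$ one can assign a linear functional $I_\sigma$ on smooth one-forms, with these properties.
\begin{enumerate}
\item[(i)] $I_\sigma(\omega)=\int_\sigma\omega$ if $\sigma$ is feasible.
\item[(ii)] $I_\sigma(\omega)=0$ if $\omega$ vanishes near the image of $\sigma$.
\item[(iii)] For an $\alpha$-H\"older map $[0,1]^2\to\Hb$, the signed sum of the functionals of its four edges is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
A closed feasible curve of length $\ell$ in a fixed compact set satisfies $|\oint\omega|\le C\ell^3$. To see this, translate it to start at $e$, so that $|z_1|,|z_2|\le\ell$ and $|z_3|\le\ell^2$. Along it, $\omega$ is a combination of $dz_1$ and $dz_2$ whose coefficients are affine in $(z_1,z_2)$ up to $O(\ell^2)$. The affine part integrates to zero, since $-\oint z_1dz_2=\oint z_2\,dz_1=\oint dz_3=0$.

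Let $\sigma_j$ be a polygon of shortest paths through the points $\sigma(l2^{-j})$. The integrals over $\sigma_j$ and $\sigma_{j+1}$ differ by integrals over $2^j$ triangles, hence by $O(2^{j-3\alpha j})$. The choice of shortest paths has an effect of the same order. Define $I_\sigma(\omega)=\lim_j\int_{\sigma_j}\omega$. Comparing arcs with chords gives (i), and (ii) is clear. In (iii), the sum at level $j$ is a sum over $4^j$ quadrilaterals. It is $O(2^{2j-3\alpha j})$, which tends to $0$.
\end{proof}

For the opposite direction, let $d_0$ be a left invariant Riemannian distance on $\Hb$ with $d_0\le d\le Cd_0+C$.

\begin{lemma}[\cite{WY}, Theorem 1.2]\label{le_WY}
For every $0<\beta<2/3$ there is a locally $\beta$-H\"older map $P:(\Hb,d_0)\to(\Hb,d)$ that commutes with left translations by the lattice $\mathbb Z^3$.
\end{lemma}

A rule must return the common configuration of coinciding leaders exactly. We therefore need a family of such maps that passes continuously through all scales.

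\begin{lemma}\label{le_family}
For every $0<\alpha<2/3$ there are $N\ge2$ and maps $F_a:\Hb\to\Hb$, $a\in\R$, with $F_{a+1}=\delta_NF_a\delta_N^{-1}$, such that for $|a|,|a'|\le2$ and bounded $d_0(p,p')$,
\[
d(F_ap,p)\le C,\qquad d(F_ap,F_{a'}p')\le C\big(d_0(p,p')+|a-a'|\big)^\alpha .
\]
\end{lemma}

\begin{proof}
Take $P$ from Lemma \ref{le_WY} with $\alpha<\beta<2/3$. The lattice is cocompact, so $d(Pp,p)$ is bounded and the local H\"older constant is uniform. Let $Q(p)$ be the coordinate average of $\delta_NP$ over the $d_0$-ball of radius $\epsilon=N^{-1/\beta}$ about $p$.

On the ball of radius $2\epsilon$, the values of $\delta_NP$ lie within a distance of $\delta_NP(p)$ that is bounded independently of $N$. Left translations are affine, so they commute with averaging, and we may translate these values into a fixed compact convex set. For $d_0(p,p')\le\epsilon$, the $\epsilon$-balls about $p$ and $p'$ differ in a fraction $O(d_0(p,p')/\epsilon)$ of their common volume. Hence $Q$ is $CN^{1/\beta}$-Lipschitz for $d_0$, with $C$ independent of large $N$. Fix $N$ so that this constant is at most $N^{1/\alpha}$. From now on constants may depend on $N$, and $d(Qp,\delta_Np)\le C$.

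The maps $\delta_N^{-j}Q^j$ and $\delta_N^{-j-1}Q^{j+1}$ are at distance at most $CN^{-j}$. So they converge to a map $F$ with $d(Fp,p)\le C$ and $FQ=\delta_NF$. If $d_0(p,p')\le N^{-j/\alpha}$, then $d_0(Q^jp,Q^jp')\le1$, and hence $d(Fp,Fp')\le CN^{-j}$. Thus $d(Fp,Fp')\le Cd_0(p,p')^\alpha$ for bounded $d_0(p,p')$.

The map $\kappa(p)=(\delta_Np)^{-1}\cdot Q(p)$ is bounded. Since $\delta_N$ and $Q$ are Lipschitz for $d_0$, so are $\kappa$ and
\[
(p,\tau)\mapsto Q_\tau(p)=\delta_N(p)\cdot(\tau\kappa(p)),\qquad 0\le\tau\le1,
\]
where $\tau\kappa$ is the scalar multiple in coordinates. For $j\in\mathbb Z$ set $F_{j+\tau}=\delta_N^{j-1}FQ_\tau\delta_N^{-j}$. The definitions agree at integers because $Q_0=\delta_N$, $Q_1=Q$ and $FQ=\delta_NF$. The two estimates follow from those for $F$.
\end{proof}

\begin{theorem}[Critical Exponent]\label{th_holder}
Consider $k\ge2$ unicycles with unwrapped headings.
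\begin{enumerate}
\item[(a)] If a fusion operator has exponent $\alpha>2/3$, then $\mathcal F(X)=x_i$ for one fixed $i$.
\item[(b)] For every $0<\alpha<2/3$ there is a symmetric rule $\Hb^k\to\Hb$ with exponent $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Feasible motions are dense in the complete space $\mathcal C$, so $\mathcal F$ extends to $\mathcal C^k$ with the same properties. Any $\gamma,\gamma'\in\mathcal C$ are joined by a Lipschitz path in $\mathcal C$. Indeed, write $z=\gamma(t)^{-1}\gamma'(t)$ as
\[
z=(z_1,0,0)(0,z_2+b,0)(a,0,0)(0,-b,0)(-a,0,0),
\]
with $a=|z_3|^{1/2}$ and $b=a\,\mathrm{sign}\,z_3$. The five factors are continuous in $t$. Multiply $\gamma$ on the right by them in turn, letting each grow linearly from $e$.

Let $c$ be the feasible curve starting at $e$ with $(z_1,z_2)=(\sin2\pi s,\sin4\pi s)$, $0\le s\le1$. It is closed, and $\oint_cz_1z_2\,dz_1=\pi/2$. Put $c_r=\delta_rc$. Fix $t$ and $\gamma\in\mathcal C$, and let $\varphi(X)=\mathcal F(X)(t)$. By left invariance, $s\mapsto\gamma c_r(s)$ is a Lipschitz loop in $\mathcal C$ of length $O(r)$.

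Let $\Lambda_l$ be the loop in $\mathcal C^k$ with $\gamma c_r(s)$ in places $l,\dots,k$ and $\gamma$ elsewhere. Let $\Gamma_l$ have $\gamma c_r(s)$ in place $l$ only. Consider the square with $\gamma$ before place $l$, with $\gamma c_r(s)$ in place $l$, and with $\gamma c_r(s\tau)$ after it. Lemma \ref{le_int}(iii) gives $I_{\varphi\Lambda_l}=I_{\varphi\Gamma_l}+I_{\varphi\Lambda_{l+1}}$. Since $\Lambda_{k+1}$ is constant,
\[
\sum_lI_{\varphi\Gamma_l}=I_{\varphi\Lambda_1}=I_{\gamma(t)c_r}\ne0 .
\]
So there is an index $i=i(\gamma)$ with $I_{\varphi\Gamma_i}\ne0$ along a sequence $r\to0$.

Take any $X\in\mathcal C^k$ with $x_i=\gamma$, and let $\Gamma'$ be the loop obtained from $X$ by putting $\gamma c_r(s)$ in place $i$. Join the other entries of $X$ to $\gamma$ by Lipschitz paths. Lemma \ref{le_int}(iii), applied to the resulting cylinder, gives $I_{\varphi\Gamma'}=I_{\varphi\Gamma_i}\ne0$. By Lemma \ref{le_int}(ii) and a cutoff function, the images of these two loops intersect. They lie within $O(r^\alpha)$ of $\varphi(X)$ and of $\gamma(t)$ respectively. Letting $r\to0$ gives $\varphi(X)=\gamma(t)$.

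If $i(\gamma)\ne i(\gamma')$, it follows that $\gamma(t)=\gamma'(t)$. Some index is shared by two curves with different values at $t$, so it is the only index. Thus $\mathcal F(X)(t)=x_{i}(t)$ with $i$ depending only on $t$. For $k$ distinct parked leaders the output is continuous in $t$, so $i$ is constant.

(b) Let $\bar x$ be the coordinate mean of $x_1,\dots,x_k$, and let $s=\max_{i,j}d(x_i,x_j)$. With Lemma \ref{le_family}, define
\[
\Phi(X)=F_{\log_Ns}(\bar x)\quad\text{if }s>0,\qquad\Phi(X)=x_1\quad\text{if }s=0 .
\]
This is a symmetric rule, and it commutes with $\delta_N$. The coordinate mean commutes with left translations and dilations. Hence $d(\bar x,x_1)\le Cs$ and $d(\Phi(X),x_1)\le Cs$.

Let $h=\max_id(x_i,x_i')$, so that $|s-s'|\le2h$. If $h\ge s/4$, the last estimate gives $d(\Phi(X),\Phi(X'))\le Ch$. If $h<s/4$, rescale by a power of $\delta_N$ so that $1\le s<N$. Then both logarithms lie in $[-2,2]$ and differ by at most $Ch$. Translating $x_1$ to $e$ shows that $d_0(\bar x,\bar x')\le Ch$. Applying Lemma \ref{le_family} and scaling back, we obtain $d(\Phi(X),\Phi(X'))\le Cs^{1-\alpha}h^\alpha$. So $\Phi$ is $\alpha$-H\"older on compact sets.
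\end{proof}

\begin{remark}
For $1/2<\alpha<2/3$, the virtual leader of (b) does not slip. When the leaders move feasibly, its increments over a time $h$ satisfy $|\Delta z_3-z_2\Delta z_1|=O(h^{2\alpha})$, so $z_3(t)-z_3(0)=\int_0^tz_2\,dz_1$ as a Riemann--Stieltjes integral. By Theorem \ref{th_dict}, its speed is unbounded for some smooth motions of the leaders. Thus the requirement of bounded speed in Theorem \ref{th_dict} cannot simply be dropped.
\end{remark}

\section{Examples}

\begin{example}\label{ex_slip}
Take $\lambda=1/2$ in (\ref{eq_geo}). Park the first unicycle at $g_1=I$, and let the second turn on the spot at position $(1,0)$ with heading $t$. Both motions are feasible. From $g_c^2=g_2$, the virtual leader has heading $t/2$ and position $\frac12(1,-\tan(t/4))$. At $t=0$ it points along the first axis and has velocity $(0,-1/8)$, so it slides exactly sideways. The feasibility statement used in Section 3.2 of \cite{HeGeng} therefore fails, and by Theorem \ref{th_dict}(b) it fails for every other formula except a dictatorship. In a rooted acyclic network with admissible rules, each virtual leader copies one fixed parent and inherits any fault of that parent. We make no claim here about the convergence of the controllers in \cite{HeGeng}.
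\end{example}

\begin{example}
Consider the unicycle at the force level, with state $(p_x,p_y,\theta,v,\omega)$. The rank conditions of Theorem \ref{th_static} hold on the dense set $(v,\omega)\ne0$, and $\Delta_1$ is nowhere involutive. So on no open set does a smooth symmetric rule on the full states preserve trajectories. If accelerations are also used and the forward speed is nonzero, the position is a flat output. Averaging the positions of nearby motions and taking the tangent as the heading then gives a convex combination. By Corollary \ref{co_filter}, no smooth time-invariant symmetric construction with finitely many derivatives extends to parked leaders. For such constructions some restriction on the leaders' motion is unavoidable.
\end{example}

\begin{example}
The hypotheses above are needed. For a pair of unicycles regarded as one robot, $\Phi((a,b),(a',b'))=(a,b')$ is admissible and is not a dictatorship. For a unicycle with an independently driven lift, one may copy the first leader's base and average the heights. This rule is admissible, but it is not a product of dictatorships, since it violates (\ref{eq_diag}). Finally, on $\Hb$ one may start at the mean of the initial configurations and integrate the mean of the inputs. This open-loop operator is causal, symmetric and feasible. Its equilibria are degenerate, and by Theorem \ref{th_holder} it has no exponent above $2/3$.
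\end{example}

\section{Conclusion}

We have studied when the motions of several leaders can be merged into one motion of the same system. For bracket generating driftless robots with two inputs and at least three states, a memoryless admissible rule can only select a leader, and for nondegenerate symbols it can locally only assign independent parts of the robot to different leaders. Under the stated regularity and controllability assumptions, averaging of states characterizes feedback linearizability, and convex combination with derivatives characterizes flatness. For the unicycle, symmetric fusion is possible below the exponent $2/3$ and impossible above it.

Three questions are left open. We have not decided the exponent $2/3$ itself, nor found the critical exponent for cars and trailers. We also do not know whether a single symmetric midpoint operator of finite order, without the last identity in (\ref{eq_ax}), already implies flatness when the linearization is controllable.

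\end{document}
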